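# On Strictly Quasi-Convex Sets and the Unimodality of the Distance: a Converse in the Plane and its Failure in Higher Dimension

Claude

*Autonomous unpublished manuscript*

Chavent proved that closed strictly quasi-convex (s.q.c.) subsets of a Hilbert space are proximally smooth. On such a set, the distance to any point of a cylindrical neighborhood is moreover unimodal. We settle the converse question for closed sets. We prove that i) in the plane, these two properties characterize s.q.c. sets, with no loss in the thickness of the neighborhood, ii) in every dimension at least three, some compact set has both properties without being s.q.c., and iii) in every Hilbert space, they characterize a weaker form of strict quasi-convexity, in which the finite curvature paths may depend on the point to be projected. We also show that a locally closed set is p-convex exactly when it is locally s.q.c., and that its whole p-convex neighborhood is then a quasi-convex neighborhood.

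*Keywords:* p-convexity, proximal smoothness, strict quasi-convexity, parasitic stationary points, shortest paths, pursuit curves, Hilbert space

## 1. Introduction

Let $D$ be a nonempty subset of a real Hilbert space $H$. Projecting on $D$ from a neighborhood $\vartheta$ is a well behaved problem when:

$$\text{no point of }\vartheta\text{ has two projections on }D, \tag{1}$$

$$\text{the projection is a locally Lipschitz function on }\vartheta, \tag{2}$$

$$\text{for } z\in\vartheta,\text{ every point of } D \text{ which is stationary for } z \text{ is a projection of } z. \tag{3}$$

Here $x\in D$ is *stationary for* $z$ if $z-x$ belongs to the Fréchet normal cone $N_D(x)$.

Properties (1)(2) are well understood. They lead to the sets of positive reach of Federer [10], the *p-convex* sets of Canino [3, 4] and the prox-regular sets surveyed in [9]. On the cylindrical neighborhood $\vartheta_R=\{z\mid d(z,D)<R\}$, they lead to the *$R$-proximally smooth* sets of Clarke, Stern and Wolenski [8]. We call $D$ *$R$-unimodal* if it is $R$-proximally smooth and satisfies (3) on $\vartheta_R$. A circle shows that (3) is a real restriction.

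Chavent [5, 6] approached these properties through families of finite curvature paths. His *quasi-convex* sets satisfy (1)(2). His *strictly quasi-convex* (s.q.c.) sets satisfy (3) as well, on $\vartheta_R$ when their global radius of curvature is at least $R$. We then call them *$R$-s.q.c.* In [7, Theorem 1.1] he compared the two approaches and proved that:

- (a) quasi-convex sets are p-convex;
- (b) locally closed p-convex sets are quasi-convex;
- (c) closed s.q.c. sets are proximally smooth;
- (d) locally closed p-convex sets form a proper subclass of approximately convex sets.

Together with [7, Property 5.6], the proof of (c) shows that closed $R$-s.q.c. sets are $R$-unimodal. It does not tell whether strict quasi-convexity is necessary for (1)(2)(3), or only sufficient. The following theorem answers this question, and sharpens (b) and (c). The definitions are given in Sections 2 and 3.

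**Theorem 1.1.** *Let $H$ be a real Hilbert space and $0<R<\infty$. All sets below are nonempty.*

1. *A locally closed set $D$ is p-convex if and only if each of its points is the center of a closed ball $B$, of positive radius, such that $D\cap B$ is s.q.c. In that case the whole p-convex neighborhood $\vartheta(p)$ is a quasi-convex neighborhood of $D$.*

2. *A closed set $D$ is weakly $R$-s.q.c. if and only if it is $R$-unimodal, and if and only if*
$$d(x+sn,D)\ge\min\{s,R\}\quad\text{for all } x\in D,\ n\in N_D(x) \text{ with } |n|=1,\ s\ge0. \tag{4}$$

3. *If $\dim H=2$ and $D$ is closed, the following are equivalent:*
   - *(i) $D$ is $R$-s.q.c.;*
   - *(ii) $D$ is $R$-unimodal;*
   - *(iii) $H\setminus D$ has no bounded component, and the distance to each $z\in\vartheta_R$ has exactly one local minimizer on $D$.*

   *The shortest paths of $D$ can then serve as the family of paths in (i).*

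4. *If $\dim H\ge3$, there exist a compact $R$-unimodal set $D$ and $\varepsilon>0$ such that no set $E$ with $D\subset E\subset\{z\mid d(z,D)\le\varepsilon\}$ is s.q.c., whatever the radius.*

Thus part 2 obtains the conclusion of (c) under a hypothesis which is necessary as well as sufficient for $R$-unimodality. This hypothesis coincides with Chavent's in the plane, and is strictly weaker from dimension three on. We do not give a path-free description of the s.q.c. sets themselves when $\dim H\ge3$.

Part 1 refines Chavent's proof of (b), and like that proof it rests on Canino's geodesics. A related local description by almost straight paths is in [13]. The closest precedent for part 3 is due to Bose, Kostitsyna and Langerman [2, Theorem 14]: the shortest paths of a simple polygon are self-approaching if every disk centered in the polygon meets it in a connected set. We use the same idea for general closed sets, and obtain the exact radius.

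The difficulty in part 2 is to round off the corners of a descent path without leaving $D$, which may have no interior. We do this with pursuit curves, studied in spaces of curvature bounded above by Jun [12], and with the shortest paths of Ivanov, Lopushanski and Ivanov [11]. Part 4 is proved by an explicit example.

Sections 2, 3 and 4 collect the definitions and basic properties of the different families of sets, and Section 5 contains the proof of Theorem 1.1. We write $B(x,r)$ and $B_o(x,r)$ for closed and open balls, $\pi$ for the projection on $D$, and $F_z(x)=\frac12|x-z|^2$.

## 2. P-convex and proximally smooth sets

The cone $N_D(x)$ consists of the vectors $n$ such that $(n,y-x)\le o(|y-x|)$ as $y\to x$ in $D$. A *finite curvature path* of $D$ is a curve $\gamma\in W^{2,\infty}([0,\ell];H)$ with values in $D$, with $|\gamma'|=1$ and $\ell>0$. It is a *geodesic* if $\gamma''\in N_D(\gamma)$ a.e.

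**Definition 2.1.** The set $D$ is *p-convex* if, for some continuous $p:D\to[0,\infty[$,
$$(n,y-x)\le p(x)\,|n|\,|y-x|^2\qquad\forall x,y\in D,\ \forall n\in N_D(x). \tag{5}$$
Its *p-convex neighborhood* $\vartheta(p)$ is the set of points $z$ which have a projection $X$ with $2p(X)|z-X|<1$. The set $D$ is *$R$-proximally smooth* if it is closed and satisfies (5) with $p\equiv1/(2R)$.

We shall use three known results.

**Property 2.2** ([3, 4]; see [7, Properties 2.3, 2.5, 2.11, 2.12]). *Let $D$ be locally closed and p-convex. Then $\vartheta(p)$ is open, and geodesics satisfy $|\gamma''|\le2p(\gamma)$ a.e. For each $x\in D$ there is $\bar r>0$ such that, for $0<r\le\bar r$, any two distinct points of $D\cap B_o(x,r)$ are joined by a geodesic lying in $B_o(x,r)$.*

**Property 2.3** ([8]; see [11, Proposition 2.17, Lemma 2.20]). *A closed set is $R$-proximally smooth if and only if $\pi$ is defined, single-valued and continuous on $\vartheta_R$. In that case, for $z_0,z_1\in\vartheta_R$,*
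$$|\pi(z_0)-\pi(z_1)|\le\Big(1-\frac{d(z_0,D)+d(z_1,D)}{2R}\Big)^{-1}|z_0-z_1|. \tag{6}$$

**Property 2.4** ([11, Theorems 1.1 and 1.3]). *Let $D$ be $R$-proximally smooth, and $x,y\in D$ with $|x-y|<2R$. There is a unique shortest path $g_{xy}:[0,1]\to D$ from $x$ to $y$ with constant speed $\ell$. It belongs to $W^{2,\infty}$, and*
$$\ell\le2R\arcsin\frac{|x-y|}{2R}\le2|x-y|,\qquad|g_{xy}''|\le\ell^2/R. \tag{7}$$

Here $g_{xx}$ is constant. Since $y-x$ is the mean value of $g'_{xy}$, (7) gives
$$|g_{xy}'(t)-(y-x)|\le\ell^2/(2R)\le2|x-y|^2/R\qquad\forall t\in[0,1]. \tag{8}$$

## 3. Quasi-convex and strictly quasi-convex sets

Along a finite curvature path $\gamma$ we write $f_z=F_z\circ\gamma$, so that $f_z'=(\gamma-z,\gamma')$. A parameter $s$ is *stationary* for $f_z$ if $f_z'(s)(\sigma-s)\ge0$ for all $\sigma\in[0,\ell]$. A *family of paths* is a set $\mathcal P$ of finite curvature paths which contains the subpaths of its elements. The next two definitions are those of [7], written in arc length. Only distinct points have to be joined.

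**Definition 3.1.** A neighborhood $\vartheta$ of $D$ is a *quasi-convex neighborhood* if there are a family $\mathcal P$ and a lower semicontinuous $\eta_{\max}:\vartheta\to\,]0,\infty]$ with the following property. For $z\in\vartheta$ and $0<\eta<\eta_{\max}(z)$, there is $\alpha>0$ such that any two distinct points of $D\cap B(z,d(z,D)+\eta)$ are joined by a path of $\mathcal P$, and $f_z''\ge\alpha$ a.e. along every such path. The set $D$ is *quasi-convex* if it has such a neighborhood.

**Definition 3.2.** The *global radius of curvature* $R_G(\gamma)$ is the infimum of $|z-\gamma(s)|$ over all pairs $(z,s)$ such that $s$ and some $s'\ne s$ are both stationary for $f_z$. The set $D$ is *$R$-s.q.c.* if some family $\mathcal P$ joins any two distinct points of $D$ and satisfies $R_G(\gamma)\ge R$ for all $\gamma\in\mathcal P$. It is *s.q.c.* if this holds for some $R>0$.

We obtain a weaker notion by choosing the path after $z$.

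**Definition 3.3.** The set $D$ is *weakly $R$-s.q.c.* if, for every $z\in H$ and all distinct $x,y\in D$ with $|z-y|<R$, there is a finite curvature path of $D$ from $x$ to $y$ on which $f_z$ has exactly one stationary point.

An $R$-s.q.c. set is weakly $R$-s.q.c. Indeed, on a path of $\mathcal P$ from $x$ to $y$, a minimizer $s$ of $f_z$ is stationary and satisfies $|z-\gamma(s)|<R$, so no other parameter is stationary.

We call a finite curvature path *$R$-admissible* if, for all $z\in H$,
$$s<s',\quad f_z'(s)\ge0\ge f_z'(s')\quad\Longrightarrow\quad|z-\gamma(s)|\ge R\ \text{ and }\ |z-\gamma(s')|\ge R. \tag{9}$$
This condition is invariant under reversal of the path.

**Property 3.4.**

- *(i) $D$ is $R$-s.q.c. if and only if any two distinct points of $D$ are joined by an $R$-admissible path of $D$.*
- *(ii) A finite curvature path $\gamma$ is $R$-admissible if, for every $z$ at distance less than $R$ from $\gamma$,*
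$$f_z(s_0)\le\max\{f_z(s_1),f_z(s_2)\}\qquad\text{whenever } s_1<s_0<s_2. \tag{10}$$
- *(iii) A finite curvature path with $|\gamma''|\le1/R$ and $\ell\le\pi R/2$ is $R$-admissible.*

**Proof.** (i) If $s<s'$ are stationary on some subpath, then $f_z'(s)\ge0\ge f_z'(s')$. Conversely, these inequalities make $s$ and $s'$ stationary on the subpath $[s,s']$. So (9) says exactly that all subpaths satisfy $R_G\ge R$.

(ii) Suppose that (9) fails for $z,s,s'$, and let $T=\gamma'(s)$ and $T'=\gamma'(s')$. It is enough to find $w$ at distance less than $R$ from $\gamma$, and $\sigma<s'$, with $f_w'(\sigma)>0>f_w'(s')$, because this contradicts (10).

If $T\ne T'$, take $\sigma=s$ and $w=z+\varepsilon(T'-T)$ with $\varepsilon>0$ small. If $T=T'$, then $(\gamma(s')-\gamma(s),T)=f_z'(s')-f_z'(s)\le0$. Take $\sigma=s+2\varepsilon$ and $w=\gamma(s)+\varepsilon T$. Then $f_w'(\sigma)=\varepsilon+o(\varepsilon)$ and $f_w'(s')\le-\varepsilon$.

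(iii) This is a case of [7, Property 5.8], which we check directly. Let $z,s,s'$ satisfy the hypothesis of (9), and let $\beta=(s'-s)/R\le\pi/2$. The tangents at $\sigma$ and $s'$ make an angle at most $|s'-\sigma|/R$. Hence $(\gamma(s')-\gamma(s),T')\ge R\sin\beta$. As $(\gamma(s)-z,T)\ge0$, we also have $(\gamma(s)-z,T')\ge-|\gamma(s)-z|\sin\beta$. Adding gives $0\ge f_z'(s')\ge(R-|\gamma(s)-z|)\sin\beta$, so $|\gamma(s)-z|\ge R$. Reversing the path gives the other inequality. $\square$

## 4. Unimodal sets

Condition (4) says that an open ball of radius $R$ touching $D$ at $x$ can be pushed to infinity along the normal $n$ without meeting $D$.

**Property 4.1.** *Every weakly $R$-s.q.c. set satisfies (4), and (4) implies (5) with $p\equiv1/(2R)$. A closed set is $R$-unimodal if and only if it satisfies (4).*

**Proof.** Condition (4) states that $d(x+sn,D)<R$ forces $d(x+sn,D)=s$. It is therefore a restatement of (3) on $\vartheta_R$. For $s=R$ it gives $|x+Rn-y|^2\ge R^2$ for all $y\in D$, which is (5) with $p\equiv1/(2R)$. The last assertion follows.

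Let now $D$ be weakly $R$-s.q.c., and let $x$ be stationary for $z\in\vartheta_R$. For $y\in D\setminus\{x\}$ with $|z-y|<R$, take the path of Definition 3.3. Since $z-x\in N_D(x)$, we have $f_z'(0)\ge0$. So $0$ is the only stationary point of $f_z$, and hence its minimizer. This gives $|z-x|\le|z-y|$. Thus $x$ is a projection of $z$, and (3) holds on $\vartheta_R$. $\square$

## 5. Proof of Theorem 1.1

### 5.1. Locally closed p-convex sets are the locally s.q.c. sets

Let $D$ be locally closed and p-convex, $x\in D$ and $\kappa>2p(x)$. Decrease the radius $\bar r$ of Property 2.2 so that $\kappa\bar r\le1/2$ and $2p\le\kappa$ on $D\cap B(x,\bar r)$. Let $0<r<\bar r$, and join two distinct points of $D\cap B(x,r)$ by a geodesic $\gamma$ in $B_o(x,\bar r)$.

Along $\gamma$ we have $f_x''\ge1-\kappa\bar r\ge1/2$. So $\gamma$ stays in $B(x,r)$, and $0\le f_x(\ell/2)\le r^2/2-\ell^2/16$. This gives $\kappa\ell\le\sqrt2<\pi/2$. By Property 3.4, $D\cap B(x,r)$ is $\kappa^{-1}$-s.q.c.

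Conversely, suppose that $D\cap B(x,r)$ is $R'$-s.q.c. At the points of $D\cap B_o(x,r/2)$, inequality (5) holds with the constant $\max\{1/(2R'),2/r\}$. This follows from Property 4.1 when $y\in B(x,r)$, and from the Cauchy–Schwarz inequality otherwise. A partition of unity on $D$ combines these local constants into a continuous function $p$.

It remains to treat $\vartheta(p)$. Let $\mathcal P$ be the family of geodesics all of whose subpaths are at most twice as long as their chord. It contains the geodesics above, because the tangents of any of their subpaths are within an angle $\pi/4$ of the middle tangent.

Let $z_0\in\vartheta(p)$ have projection $X$. Choose $\kappa>2p(X)$ with $\kappa|z_0-X|<1$, and $\bar r$ as above for $x=X$. Then choose $0<r<\bar r/3$ such that $\alpha=1-\kappa(|z_0-X|+4r)>0$. By (5),
$$|z_0-y|^2\ge|z_0-X|^2+(1-\kappa|z_0-X|)\,|y-X|^2\qquad\forall y\in D.$$
So there is $\varepsilon(z_0)\in\,]0,r[$ such that $D\cap B(z,d(z,D)+\eta)\subset B(X,r)$ whenever $|z-z_0|$ and $\eta$ are less than $\varepsilon(z_0)$.

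Two distinct points of this set are joined by a path of $\mathcal P$. Every such path has length at most $4r$, so it lies in $B(X,3r)$ and satisfies $f_z''\ge\alpha$. Definition 3.1 therefore holds on $\vartheta(p)$ with the lower semicontinuous function
$$\eta_{\max}=\sup_{z_0\in\vartheta(p)}\varepsilon(z_0)\,\mathbf 1_{B_o(z_0,\varepsilon(z_0))}.$$
This proves part 1.

**Remark 5.1.** The neighborhood built in [7, Section 6.2] is a union of balls centered at the points $x\in D$, with radii at most $1/(6(p(x)+1))$. The thickness $1/(2p)$ obtained here cannot be increased in general. For a sphere it equals the radius, and the center has many projections.

### 5.2. Unimodal sets are weakly s.q.c.

By Property 4.1, this implication is all that remains of part 2. In the next three lemmas, $D$ is $R$-proximally smooth and $B=B(z,\rho)$ is any ball with $0<\rho<R$. We write $V(x,y)=g_{xy}'(0)$. The first two lemmas are versions of known facts on shortest paths (see [1, 4, 11, 14]), proved here in the form we need.

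**Lemma 5.2.** *For $x,y\in D\cap B$, the path $g=g_{xy}$ lies in $B$, and $(F_z\circ g)''\ge(1-\rho/R)\ell^2$ a.e.*

**Proof.** Otherwise some subpath runs outside $B$ between two points of $\partial B$, at distance $\Delta>0$ from each other. Radial projection on $\partial B$ does not increase its length. That length is therefore at least $2\rho\arcsin(\Delta/2\rho)>2R\arcsin(\Delta/2R)$, which contradicts (7). The inequality follows from $(F_z\circ g)''=\ell^2+(g-z,g'')$ and (7). $\square$

**Lemma 5.3.** *The map $V$ is continuous on $(D\cap B)^2$. There is a constant $C$ such that, for $x,y,\tilde x,\tilde y\in D\cap B$,*
$$|V(x,y)-V(x,\tilde y)|\le C|y-\tilde y|, \tag{11}$$
$$(x-\tilde x,\,V(x,y)-V(\tilde x,\tilde y))\le C|x-\tilde x|\,\big(|x-\tilde x|+|y-\tilde y|\big). \tag{12}$$

**Proof.** First let $a,b\in D$, and $w=a+\lambda(b-a)$ with $0\le\lambda\le1$ and $\lambda|b-a|<R$. Put $n=w-\pi(w)$. Apply (5) at $\pi(w)$ to $a$ and to $b$, with weights $1-\lambda$ and $\lambda$. This gives
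$$|n|^2\le\frac{|n|}{2R}\big(|n|^2+\lambda(1-\lambda)|b-a|^2\big).$$
Since $|n|\le\lambda|b-a|$, we get $d(w,D)\le\lambda|b-a|^2/(2R)$.

Now let $g=g_{xy}$, of length $\ell$, and $\delta=g_{\tilde x\tilde y}-g$. Let $\chi\ge0$ be smooth with compact support in $]0,1[$. For small $\varepsilon>0$, the curve $\pi(g+\varepsilon\chi\delta)$ joins $x$ to $y$ in $D$, so its length is at least $\ell$. By (6) and the estimate just proved,
$$\ell^2\le\int_0^1|g'+\varepsilon(\chi\delta)'|^2\Big(1-\frac{\varepsilon\chi|\delta|^2}{2R^2}\Big)^{-2}dt.$$
Equality holds at $\varepsilon=0$. Differentiating there and integrating by parts, we obtain $(g'',\delta)\le\ell^2|\delta|^2/(2R^2)$ a.e.

Both paths have length at most $kR$, where $k=2\arcsin(\rho/R)<\pi$. Exchanging their roles and adding gives $(\delta'',\delta)\ge-k^2|\delta|^2$. Hence $u=(|\delta|^2+\varepsilon^2)^{1/2}$ satisfies $u''+k^2u\ge0$. As $k<\pi$, the maximum principle applies on $[0,1]$, and letting $\varepsilon\to0$ yields
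$$|\delta(t)|\le\frac{|\delta(0)|\sin k(1-t)+|\delta(1)|\sin kt}{\sin k}.$$
Comparing right derivatives at $t=0$ gives (11) and (12) with $C=k/\sin k$.

Finally, as $(\tilde x,\tilde y)\to(x,y)$, $\delta$ tends to $0$ uniformly while $\delta''$ stays bounded. So $\delta'(0)\to0$, and $V$ is continuous. $\square$

The next lemma says that a point which chases a Lipschitz target along shortest paths has a Lipschitz velocity.

**Lemma 5.4.** *Let $x\in D\cap B$, and let $c:[0,S]\to D\cap B$ be Lipschitz. There is $\xi\in W^{2,\infty}([0,S];H)$, with values in $D\cap B$, such that $\xi(0)=x$ and $\xi'=V(\xi,c)$ on $[0,S]$.*

**Proof.** Put $s_i=iS/j$, and let $c_j$ be equal to $c(s_i)$ on $[s_i,s_{i+1}[$. Starting from $x$, define $\xi_j$ on the successive intervals $[s_i,s_{i+1}]$ by
$$\xi_j(s)=g_{\xi_j(s_i)\,c(s_i)}\big(1-e^{-(s-s_i)}\big).$$
This curve stays in $D\cap B$ by Lemma 5.2. By uniqueness of shortest paths, it satisfies $\xi_j'=V(\xi_j,c_j)$ between the nodes. There $\xi_j''$ is bounded independently of $j$, by (7). At the nodes the jumps of $\xi_j'$ are $O(1/j)$, by (11). So, for a constant $C'$ independent of $j$,
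$$|\xi_j'(s)-\xi_j'(s')|\le C'(|s-s'|+1/j).$$

By (12) and Gronwall's lemma, $(\xi_j)$ is a Cauchy sequence for uniform convergence. Its limit $\xi$ lies in the closed set $D\cap B$. Since $V$ is continuous and bounded, $\xi_j'\to V(\xi,c)$ boundedly a.e. Hence $\xi'=V(\xi,c)$, and the last inequality shows that $\xi'$ is Lipschitz. $\square$

Let now $D$ be $R$-unimodal, let $z,x,y$ be as in Definition 3.3, and write $F=F_z$. If $|x-z|<R$, then $F$ is strictly convex along $g_{xy}$ by Lemma 5.2, and this path is suitable. So we assume $M=|x-z|\ge R$. We fix $\rho$ with $|y-z|<\rho<R$, and set $\mu=(\rho-|y-z|)/3$ and $m=\mu/8$.

*Step 1: a descent curve with corners.* Let $a\in D$ satisfy $\rho\le|a-z|\le M$. Put $b=\pi(a+\lambda(z-a))$, where $\lambda>0$ satisfies $2\lambda M<\mu$. Then $|b-a|\le2\lambda M$, so $|b-z|>\rho-\mu$.

The vector $\lambda^{-1}(a+\lambda(z-a)-b)$ is normal to $D$ at $b$. In other words, $b$ is stationary for $z'=z+(\lambda^{-1}-1)(a-b)$. If we had $|z'-z|\le\mu$, then $z'\in\vartheta_R$, and (3) would give $|b-z'|\le|y-z'|$. It would follow that $|b-z|\le|y-z|+2\mu=\rho-\mu$, which is false. Hence $|b-a|>\lambda\mu$.

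Since $b$ is at least as close as $a$ to $a+\lambda(z-a)$, we have
$$(a-z,b-a)\le-\frac{|b-a|^2}{2\lambda}\le-\frac\mu2|b-a|.$$
The length of $g_{ab}$ satisfies $\ell\le2|b-a|\le4\lambda M$, and (8) gives
$$(F\circ g_{ab})'\le-\frac\mu4\,\ell+\Big(1+\frac MR\Big)\ell^2\le-m\ell,$$
provided $\lambda$ is small enough, independently of $a$.

We iterate $a\mapsto b$, starting from $x$. Each step lowers $F$ by at least $m\lambda\mu$, so the concatenated paths reach $B(z,\rho)$ after finitely many steps. We obtain a unit speed curve $c_0:[0,\Lambda]\to D$ with
$$c_0(0)=x,\qquad|c_0(\Lambda)-z|=\rho,\qquad(F\circ c_0)'\le-m\ \text{ a.e.}$$

*Step 2: rounding the corners.* Let $K=10+8M/R$, and choose $h>0$ with
$$h\le R/16,\qquad Kh\le m/4,\qquad\rho+2h<R.$$
Then $h<R-\rho\le\Lambda$. Set $S=\Lambda/h-1$ and $c(s)=c_0(h+hs)$ on $[0,S]$.

We solve $\xi'=V(\xi,c)$, $\xi(0)=x$, on successive intervals of length at most $1$, and check that $w=|\xi-c|$ stays at most $2h$. We have $w(0)\le h$. If $w\le2h$ at the initial time $s_0$ of an interval, Lemma 5.4 applies in $B(c(s_0),2h)$. On this interval $w\le4h\le R/4$, so (8) gives $|V(\xi,c)-(c-\xi)|\le w/2$. Hence $w'\le h-w/2$ a.e., and the bound $w\le2h$ persists. The velocities match at the junctions, so $\xi\in W^{2,\infty}([0,S];H)$.

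Let $G=F(\xi)-F(c)$. By (8) and $|\xi-z|\le M+R$,
$$|(F\circ\xi)'+G|=\big|(\xi-z,\,V(\xi,c)-(c-\xi))-\tfrac12w^2\big|\le Kh^2\le mh/4.$$
Therefore $G'\ge-G+3mh/4$ a.e. Since $G(0)\ge mh$, we conclude that
$$G\ge3mh/4\quad\text{and}\quad(F\circ\xi)'\le-mh/2\qquad\text{on }[0,S].$$
In particular $\rho<|\xi(S)-z|\le\rho+2h$.

*Step 3: steering towards $y$.* On an interval $[S,S+\tau]$, let the target $c$ run along $g_{c(S)y}$, which lies in $B(z,\rho)$. Continue $\xi$ by Lemma 5.4 in $B(z,\rho+2h)$. Since $|\xi'|\le\pi R$, we can choose $\tau$ so small that $|\xi-z|>\rho$ on $[S,S+\tau]$. The convexity in Lemma 5.2 then gives
$$(F\circ\xi)'\le F(c)-F(\xi)<0\qquad\text{on }[S,S+\tau].$$

Finally we append the path $g_{\xi(S+\tau)\,y}$, whose initial velocity is $\xi'(S+\tau)$. The resulting curve joins $x$ to $y$, belongs to $W^{2,\infty}$, and has nowhere vanishing velocity. Parametrized by arc length, it is a finite curvature path. The derivative of $F$ is negative up to the start of the last piece, and strictly increasing on that piece. So there is exactly one stationary point. This proves part 2.

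### 5.3. Unimodal subsets of the plane are s.q.c.

Let $\dim H=2$ and let $D$ be closed. The implication (i)⇒(ii) follows from Property 4.1.

Assume (ii). Local minimizers are stationary, so each $z\in\vartheta_R$ has exactly one. Let $w\notin D$, and let $x$ be a nearest point to $w$ in $D$. By (4), the open ray from $x$ through $w$ misses $D$. Hence the component of $w$ in $H\setminus D$ is unbounded, and (iii) holds.

Assume (iii). The projection is single-valued on $\vartheta_R$, hence continuous there by compactness. So $D$ is $R$-proximally smooth by Property 2.3.

*Step 1: for $z\in\vartheta_R$ and $r>0$, any two points of $U=D\cap B_o(z,r)$ are joined by a rectifiable curve in $U$.* By (7), the classes of points which can be so joined are open in $U$, and hence also closed in $U$. If $a$ belongs to a class $W$, then $W\cap B(z,|a-z|)$ is compact. So $F_z$ attains its minimum over $W$, at a point which is a local minimizer on $D$. By (iii) there is at most one class.

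Taking $r$ large and using the Arzelà–Ascoli theorem, we see that any two distinct points of $D$ are joined by a shortest path $\gamma$. This path is injective. By Property 2.4, applied to overlapping short pieces, it is a finite curvature path.

*Step 2: $\gamma$ satisfies (10) for every $z\in\vartheta_R$.* Suppose not. After restricting $\gamma$, we may assume that its endpoints lie in $B_o(z,r)$, while $|\gamma-z|$ has a maximum $\rho>r$ at some parameter $s_0$.

By Step 1, the endpoints are joined by a simple arc $\sigma\subset D\cap B_o(z,r)$. Follow $\gamma$ from $s_0$ in both directions until it first meets $\sigma$, and close up along $\sigma$. This gives a Jordan curve $J\subset D\cap B(z,\rho)$. Its interior $\Omega$ lies in $D$, because a component of $H\setminus D$ meeting $\Omega$ would be contained in $\Omega$, and so would be bounded.

Choose orthonormal coordinates with $\gamma(s_0)=0$ and $z=(0,-\rho)$. In a small open square $Q$ centered at $0$, the curve $J$ is a piece of $\gamma$, and is the graph of a $\mathcal C^1$ function $\psi$ with $\psi(0)=\psi'(0)=0$. Since $J\subset B(z,\rho)$, we have $\psi(u)<0$ for $u\ne0$.

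The part of $Q$ above the graph is connected and contains points outside $B(z,\rho)$, so it is exterior to $J$. As $0\in\partial\Omega$, the part below the graph lies in $\Omega$, and hence in $D$.

For small $\varepsilon>0$, let $u_-<0<u_+$ be the solutions of $\psi=-\varepsilon$ closest to $0$ on each side. The segment joining the points $(u_\pm,-\varepsilon)$ lies in $D$. It is strictly shorter than the piece of $\gamma$ between these points, which passes through $0$. This contradicts the minimality of $\gamma$.

By Property 3.4, the shortest paths of $D$ are $R$-admissible, and $D$ is $R$-s.q.c. for this family. This proves part 3.

### 5.4. In dimension at least three, unimodal sets need not be s.q.c.

We first work in $\mathbb R^3$, with points $(u,t)=(u_1,u_2,t)$. Let
$$\varphi(t)=\tfrac12(1-t^2)^3,\qquad L=\max_{[-1,1]}|\varphi'|=\frac{48}{25\sqrt5}<1,$$
and $\Sigma=\{\omega\in\mathbb R^2\mid\omega_1,\omega_2\ge0,\ \omega_1+\omega_2=1\}$. Define the compact set $D=\{(u,t)\mid |t|\le2,\ u\in S_t\}$ by
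$$S_t=\begin{cases}\{(\varphi(t),0)\},&-2\le t\le-1,\\ \varphi(t)\,\Sigma,&-1\le t\le1,\\ \{(0,\varphi(t))\},&1\le t\le2.\end{cases}$$
It is a ribbon, pinched at the points $e_\pm=(0,0,\pm1)$, with two tails ending at
$$a=(-\tfrac{27}2,0,-2),\qquad b=(0,-\tfrac{27}2,2).$$
The distance to $a$ increases along one edge of the ribbon, and the distance to $b$ decreases along the other. We shall see that no curve does both.

*Step 1: $D$ is proximally smooth.* Let $\varphi_\pm$ be equal to $\varphi$ for $t\le\pm1$, and to $0$ for $t\ge\pm1$. These functions are $\mathcal C^2$, and
$$S_t=\{u\mid u_1+u_2=\varphi(t),\ \varphi_-(t)\le u_1\le\varphi_+(t)\}.$$
Let $A=\max_{[-2,2]}|\varphi''|$, $x,y\in D$ and $0<\lambda<1$. The point $x+\lambda(y-x)$ satisfies each of these constraints up to an error $\frac12A\lambda|y-x|^2$. Correcting first $u_1$ and then $u_2$, we find a point of $D$ within $2A\lambda|y-x|^2$ of it. Letting $\lambda\to0$ in the definition of $N_D(x)$ gives (5) with $p\equiv2A$.

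*Step 2: if $x\in D$ is stationary for a point $z\in D$, then $x=z$.* Write $x=(u,t)$ and $z=(\bar u,\bar t)$. Since $S_t$ is convex, $u$ is the projection of $\bar u$ on $S_t$. This settles the case $\bar t=t$.

The symmetry $(u_1,u_2,t)\mapsto(u_2,u_1,-t)$ preserves $D$, so it remains to exclude $\bar t<t$. We have $u=\varphi(t)\omega$ with $\omega\in\Sigma$, where we take $\omega=(1,0)$ if $t\le-1$ and $\omega=(0,1)$ if $t\ge1$. The point $(\varphi(s)\omega,s)$ lies in $D$ for $s\le t$ close to $t$. Stationarity therefore implies
$$I:=(t-\bar t)+\varphi'(t)\,(u-\bar u,\omega)\le0.$$
We show that $I>0$ in all cases.

- If $t\le-1$, then $\varphi'(t)\ge0$ and $(u-\bar u,\omega)=\varphi(t)-\varphi(\bar t)\ge0$.
- If $t\ge1$, then $\varphi'(t)\le0$ and $(u-\bar u,\omega)=\varphi(t)-\bar u_2\le0$. Indeed $\bar u_2\ge0\ge\varphi(t)$ when $\bar t\le1$, and $\bar u_2=\varphi(\bar t)\ge\varphi(t)$ otherwise.
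- If $-1\le\bar t<t<1$, then $|u-\bar u|=d(\bar u,S_t)\le|\varphi(t)-\varphi(\bar t)|\le L(t-\bar t)$. As $|\omega|\le1$, we get $I\ge(1-L^2)(t-\bar t)$.
- If $\bar t<-1<t<1$, then $\bar u=(\bar u_1,0)$ with $\bar u_1<0$. Its projection $u$ on $S_t$ either satisfies $u-\bar u=(u_2,u_2)$, or is the endpoint $(0,\varphi(t))$. In both cases $(u-\bar u,\omega)=u_2$. Since $0\le u_2\le\varphi(t)\le L(t+1)\le L(t-\bar t)$, we get again $I\ge(1-L^2)(t-\bar t)$.

*Step 3: $D$ is unimodal.* Let $R_0=1/(4A)$. By Step 1, the unit normals at $x$ are exactly the unit vectors $n$ with $(n,y-x)\le2A|y-x|^2$ for all $y\in D$. So the pairs $(x,n)$ form a compact set, and $d(x+sn,D)=s$ for $0\le s\le R_0$.

For $s\ge R_0$, the continuous function $d(x+sn,D)$ is positive by Step 2, and is at least $s-\operatorname{diam}D$. It therefore has a lower bound $R_1\in\,]0,R_0]$, uniformly in $(x,n)$. Thus (4) holds with $R_1$, and $D$ is $R_1$-unimodal.

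Now identify $\mathbb R^3$ with a subspace of $H$. Replacing $z\in H$ by its orthogonal projection on this subspace changes neither its stationary points nor its nearest points in $D$, and does not increase $d(z,D)$. So $D$ is $R_1$-unimodal in $H$, by Property 4.1.

*Step 4: no nearby superset of $D$ is s.q.c.* For $q=(u,0)$ with $u\in S_0$, direct expansion gives
$$|q-a|^2-|e_+-a|^2\ge27u_1-5,\qquad|q-b|^2-|e_--b|^2\ge27u_2-5.$$
Since $u_1+u_2=1/2$, it follows that
$$\big(|q-a|^2-|e_+-a|^2\big)+\big(|q-b|^2-|e_--b|^2\big)\ge7/2. \tag{13}$$

Write $D_\varepsilon=\{z\in H\mid d(z,D)\le\varepsilon\}$. Suppose that, for arbitrarily small $\varepsilon$, some set $E$ with $D\subset E\subset D_\varepsilon$ is s.q.c. Then $a$ is joined to $b$ in $D_\varepsilon$ by a path which is admissible for some positive radius. Apply (9) with $z=a$, $s=0$, and then with $z=b$, $s'=\ell$. It shows that the distance to $a$ increases along this path, and that the distance to $b$ decreases.

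Let $q_{-1},q_0,q_1$ be the first points of the path at which the coordinate $t$ equals $-1,0,1$. They are met in this order, so
$$\big(|q_0-a|^2-|q_1-a|^2\big)+\big(|q_0-b|^2-|q_{-1}-b|^2\big)\le0.$$
Let $\varepsilon\to0$. By compactness of $D$, we have $q_{\pm1}\to e_\pm$, and a subsequence of the points $q_0$ converges to a point of $S_0\times\{0\}$. This contradicts (13).

A dilation with ratio $R/R_1$ now gives part 4, and the proof of Theorem 1.1 is complete. $\square$

**Remark 5.5.** The failure is not due to the thinness of $D$. For $0<\varepsilon<R_1$, the body $D_\varepsilon$ is $(R_1-\varepsilon)$-unimodal. To see this, let $n$ be a unit normal to $D_\varepsilon$ at $y$, and let $x=\pi(y)$. Then $n$ is also normal at $y$ to the ball $B(x,\varepsilon)\subset D_\varepsilon$. So $y=x+\varepsilon n$ and $n\in N_D(x)$, and
$$d(y+sn,D_\varepsilon)\ge d(x+(s+\varepsilon)n,D)-\varepsilon\ge\min\{s,R_1-\varepsilon\}.$$
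Yet by Step 4, $D_\varepsilon$ is not s.q.c. when $\varepsilon$ is small.
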